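# A Two-Pass Proof for Greedy Load Balancing in the $L_p$ Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

In online load balancing, each arriving job is placed permanently on one of its permissible servers, where it adds a nonnegative load that may depend on the server. Awerbuch, Azar, Grove, Kao, Krishnan and Vitter proved that, for $1\le p<\infty$, the greedy algorithm is $O(p)$-competitive in the $L_p$ norm. They also proved that, given enough servers, every deterministic algorithm is $\Omega(p)$-competitive. We give a simpler proof of the upper bound. We schedule every job twice, first greedily and then optimally, and bound all these placements by one derivative estimate. Adding the estimates gives the ratio $4p$, without Hölder's or Minkowski's inequality. The constant 4 is not the best known. We complete the theorem with a short analysis of the original adversary, which forces the ratio $p/4$ on $2^{\lceil p\rceil}$ servers.

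## 1 Introduction

An instance of *load balancing* consists of $n$ servers and a finite sequence of jobs. Job $j$ comes with a nonempty set of *permissible* servers and a load $r_i(j)\ge0$ for each permissible server $i$. An online algorithm must assign it permanently to one of these servers before seeing the next job. The load of a server is the sum of the loads of its jobs. For a fixed real $p\ge1$, the cost of an assignment with server loads $X=(x_1,\dots,x_n)$ is
$$|X|_p=\Big(\sum_i x_i^p\Big)^{1/p}.$$
We call $\sum_i x_i^p$ the *energy* of the assignment. The algorithm GREEDY gives each job to a permissible server on which it raises the energy least, with any rule for ties.

An algorithm is *$C$-competitive* if on every input its cost is at most $C$ times that of an optimal offline assignment, OPT. We write $Y=(\ell_1,\dots,\ell_n)$ and $Y^*=(\ell_1^*,\dots,\ell_n^*)$ for the final loads of GREEDY and OPT.

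Azar, Naor and Rom [2] studied greedy assignment with the maximum load as the cost. Awerbuch et al. [1] showed that in the $L_p$ norm the competitive ratio is $\Theta(p)$. For arbitrary loads, their upper bound uses a derivative estimate, a two-case lemma with a free parameter, Hölder's inequality, and an implicit inequality for the ratio. Caragiannis [4] simplified the analysis and found the optimal deterministic ratio, $1/(2^{1/p}-1)$. There are also analyses by convex duality [6] and, for $p=2$, by semidefinite duality [3].

The simplest earlier proof we know is the proof of Caragiannis's upper bound given by Kesselheim, Molinaro and Singla [8, Theorem 1.2]. It matches two telescoping sums term by term, using the supermodularity of the energy. It then takes roots and applies Minkowski's inequality to get
$$2^{1/p}|Y|_p\le|Y+Y^*|_p\le|Y|_p+|Y^*|_p .$$
Finally it solves for $|Y|_p$ and uses the estimate $1/(2^{1/p}-1)=O(p)$.

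Our proof bounds every term of a single sum in the same way. It uses two facts about nonnegative numbers:

- the slope of $u^p$ on $[0,h]$ is at most $ph^{p-1}$;
- $a^{p-1}b\le a^p+b^p$, because the left side is at most $\max(a,b)^p$.

(For $p=1$, read $0^0$ as 1.) The first fact takes the place of supermodularity and supplies the factor $p$ directly. The second replaces everything after the telescoping. In particular, we never use the fact that $|\cdot|_p$ is a norm. The proof in [8] is itself short, gives a better constant, and covers other norms. What we gain is a proof with fewer and more elementary steps. We prove the main theorem of [1] in the following form.

**Theorem 1.1** *Let $1\le p<\infty$.*

*(a) For any number of servers and arbitrary nonnegative loads,* GREEDY *is $4p$-competitive in the $L_p$ norm.*

*(b) On $n\ge2^{\lceil p\rceil}$ servers, no deterministic online algorithm has competitive ratio below $p/4$, even if every job has load 1 on all its permissible servers.*

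Several ingredients are borrowed. Comparing GREEDY's choice with OPT's and estimating the result by a derivative comes from [1], as does the adversary for part (b). The vector $Y+Y^*$ is central to [4, 8]. Bounding a sum of $p$th powers in terms of its own $(p-1)$st powers is the classical route to Hardy's inequality [7]. Absorbing part of a bound into its left side is standard in smoothness arguments [10], and [5] does this with a maximum of two terms. The step we have not seen elsewhere is to bound the energy of $Y+Y^*$, rather than that of $Y$, by charging both copies of each job at the slope of the combined load.

Sections 2 and 3 prove parts (a) and (b). Section 4, which is not needed for Theorem 1.1, recovers the finer constants of [1].

## 2 Every Job Is Scheduled Twice

Start with empty servers and go through the input twice. In the first pass, GREEDY assigns the jobs. In the second pass, a second copy of each job is added on top, on the server that OPT uses for that job. Server $i$ ends with load
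$$h_i=\ell_i+\ell_i^*.$$

**Lemma 2.1** *If OPT assigns job $j$ to server $i$, then each copy of $j$ raises the energy by at most $p\,h_i^{p-1}r_i(j)$.*

*Proof:* Let $r=r_i(j)$, and let $x$ be the load of server $i$ when the copy arrives. The energy rises by at most $(x+r)^p-x^p$, since the copy either goes to $i$ or is placed by GREEDY, which could have chosen $i$. Moreover $x+r\le h_i$. In the first pass this holds because $x\le\ell_i$ and $r\le\ell_i^*$, and in the second because $h_i$ is the final load. The slope of $u^p$ on $[x,x+r]$ is therefore at most $ph_i^{p-1}$. $\square$

*Proof of Theorem 1.1(a):* The energy rises from 0 to $\sum_ih_i^p$, and the jobs that OPT assigns to server $i$ have total load $\ell_i^*$. Adding up Lemma 2.1 over both passes gives
$$\sum_ih_i^p\le2p\sum_ih_i^{p-1}\ell_i^*.\tag{1}$$
Double this and apply $a^{p-1}b\le a^p+b^p$:
$$2\sum_ih_i^p\;\le\;\sum_ih_i^{p-1}(4p\,\ell_i^*)\;\le\;\sum_ih_i^p+\sum_i(4p\,\ell_i^*)^p .$$
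Hence $\sum_i\ell_i^p\le\sum_ih_i^p\le\sum_i(4p\,\ell_i^*)^p$, that is, $|Y|_p\le4p\,|Y^*|_p$. $\square$

**Remark 2.1** The first pass alone bounds the energy of the loads $\ell_i$ by slopes taken at larger loads. Lemma 4.1 of [1] is there to repair this mismatch. The second pass removes it, at the price of a factor 2, by putting the same loads $h_i$ on both sides of (1).

## 3 Lower Bound

We use the adversary of [1], but count only the algorithm's fullest server. Molinaro [9, Theorem 1.1] gives a related bound for randomized algorithms.

*Proof of Theorem 1.1(b):* Let $k=\lceil p\rceil$, and hold a knockout tournament of $k$ rounds among $2^k$ of the servers. A match is a job of load 1 whose permissible servers are the two contestants. The server to which the algorithm gives the job advances. The champion ends with load $k$, so the algorithm's cost is at least $k$.

Offline, give each job to the loser of its match. No server loses twice, so this assignment costs at most $2^{k/p}$. Since $p\le k\le2p$, the ratio is at least $k/2^{k/p}\ge p/4$. $\square$

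**Remark 3.1** If $2^k$ servers are available for $k=\lceil p\lg e\rceil$, the same argument gives the ratio $2^{-1/p}\,p\lg e/e$. This is asymptotic to $p\lg e/e$, the value stated in [1].

## 4 Sharper Constants

Awerbuch et al. also prove the ratios $1+\sqrt2$ for $p=2$ and $cp+O(\log p)$ in general, where $c\approx1.763$ solves $c\ln c=1$. Both follow from the first pass if we allow the standard inequalities of Minkowski and Hölder. For nonnegative vectors $A=(a_i)$ and $B=(b_i)$, these say that
$$|A+B|_p\le|A|_p+|B|_p\qquad\text{and}\qquad\sum_ia_i^{p-1}b_i\le|A|_p^{p-1}|B|_p .$$
Loads are again arbitrary and nonnegative. We may assume $Y\ne0$. Then $Y^*\neq0$ by Theorem 1.1(a), and we put $\rho=|Y|_p/|Y^*|_p$.

### 4.1 The case $p=2$

This computation is the one in [1].

**Theorem 4.1** GREEDY *is $(1+\sqrt2)$-competitive in the $L_2$ norm.*

*Proof:* In the notation of Lemma 2.1, the first copy of a job raises the energy by at most $(2x+r)r\le(2\ell_i+\ell_i^*)r$. Summing over the first pass and applying Hölder's inequality gives $|Y|_2^2\le2|Y|_2|Y^*|_2+|Y^*|_2^2$. Thus $\rho^2\le2\rho+1$, and $\rho\le1+\sqrt2$. $\square$

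### 4.2 The general case

Hölder's inequality applied to (1) already improves $4p$ to $2p$. The first pass alone gives the constant of [1] without its logarithmic term.

**Theorem 4.2** *For $1\le p<\infty$,* GREEDY *is $cp$-competitive in the $L_p$ norm, where $c\ln c=1$.*

*Proof:* Summing Lemma 2.1 over the first pass and applying both inequalities gives
$$|Y|_p^p\le p\sum_ih_i^{p-1}\ell_i^*\le p\,\big(|Y|_p+|Y^*|_p\big)^{p-1}|Y^*|_p .$$
Hence $\rho\le p(1+1/\rho)^{p-1}\le p\,e^{p/\rho}$. So $y=\rho/p$ satisfies $y\ln y\le1$, and $y\le c$. $\square$

## 5 Conclusions

The $O(p)$ bound for GREEDY follows from one estimate, applied to two copies of every job, and the inequality $a^{p-1}b\le a^p+b^p$. The factor $p$ is the one in the derivative of $u^p$, and the tournament shows that no deterministic algorithm avoids it when servers are plentiful. With the standard norm inequalities, the same estimate gives the ratio $cp<1.77p$. It does not give the exact ratio $1/(2^{1/p}-1)$, for which we refer to [4, 8].
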